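# Threshold Anomalies in Similarity Caching for Resource-Constrained LLM Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**—A similarity cache answers a prompt from its nearest stored entry when that entry lies within a distance threshold. Otherwise it queries the large language model (LLM) and stores the result. Budget controllers raise the threshold in order to query less. We show that this can have the opposite effect, and we bound how large the effect can be for independent and identically distributed prompts in steady state. Under least recently used (LRU) eviction, for every cache size $K\ge4$ and every $\varepsilon>0$, there is a finite Euclidean prompt distribution whose hit rate is at least $1-\varepsilon$ at threshold $1$ and at most $\varepsilon$ at every threshold in $[1+\varepsilon,\sqrt2]$. The factor $\sqrt2$ is sharp. In general, the worst ratio of hit rates equals a local packing number up to absolute constants. Under first-in first-out (FIFO) or random eviction with a unique steady state, raising the threshold can at most halve the hit rate. Finally, for $K\ge6$, we give a non-uniform instance on which the drift-plus-penalty algorithm of Wang, Perazzone, Liu and Chan fails with LRU. For all large values of its control parameter, its long-run mean distance is nearly $1/2$ or more, while a fixed threshold achieves nearly $0$ with an arbitrarily small fraction of the budget.

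**Index Terms**—Bélády's anomaly, large language models, resource control, similarity caching, stochastic optimization

## 1 Introduction

Similarity caching reduces the cost of LLM inference by reusing the response to an earlier prompt with a nearby embedding [1], [2]. Its main parameter is the distance threshold for reuse. A larger threshold is expected to give less accurate responses and fewer LLM queries.

Wang, Perazzone, Liu and Chan [1] turn this trade-off into a controller for edge servers. Their threshold is proportional to a virtual queue that records overspending, so it rises whenever the LLM is queried too often. They bound the optimality gap for uniformly distributed embeddings and a cache that never evicts. Their experiments suggest two stronger properties. The eviction policy hardly matters, and the controller with LRU does about as well as the best fixed threshold.

For a frozen cache, the query rate is indeed a non-increasing function of the threshold. With eviction, the threshold also decides which prompts are stored. This leads to the question we study:

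*How much can the hit rate of a similarity cache fall when its threshold is raised, and what does this do to budget control?*

We call such a fall a *threshold anomaly*, by analogy with Bélády's anomaly for the cache size [4]. In the classical setting, LRU is immune and FIFO can be arbitrarily bad. For the hit rate as a function of the threshold, we find that LRU can be arbitrarily bad and FIFO cannot.

Our contributions are as follows. All concern independent and identically distributed (i.i.d.) prompts, and the first three concern steady-state hit rates.

1) For every $K\ge4$, we construct a Euclidean instance on which an arbitrarily small increase of the threshold takes the LRU hit rate from nearly one to nearly zero (Theorem 1).
2) We prove that the ratio of LRU hit rates is at most $32N$, where $N$ is a local packing number, and that it can approach $N/4$. In Euclidean space of unrestricted dimension, the anomaly is bounded exactly when the threshold grows by a factor greater than $\sqrt2$ (Theorem 2 and Corollary 1).
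3) For FIFO and random eviction, we prove that the ratio is at most $2$ in every metric space, provided the steady state is unique (Theorem 3).
4) For $K\ge6$, we show that neither empirical property in [1] extends to a long-run guarantee for general i.i.d. prompts, even when the query cost is constant and known (Theorem 4).

Section 2 discusses related work, and Section 3 gives the model. Section 4 describes the construction, which is analyzed in Section 5 together with the upper bounds. Section 6 concludes.

## 2 Related Work

The LRU policy considered here is the SIM-LRU policy of Pandey et al. [3]. Chierichetti, Kumar and Vassilvitskii [7] analyze similarity caching against an offline optimum. They show that enlarging the online threshold helps, to an extent governed by the geometry of the space. Our use of a packing number is in that spirit, but we compare one policy with itself on stochastic inputs. Neglia, Garetto and Leonardi [8] design policies that approach optimal or locally optimal caches. Ben Mazziane et al. [9] approximate the hit rate of LRU-type similarity caches.

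For LLM serving, [10] and [11] learn good cache contents with regret guarantees, while [12] and [13] compare eviction policies experimentally. Kulkarni, Harkare and Suresh Babu [13] point out that inserting only on misses keeps the entries more than one threshold apart. We use this property throughout. We know of no earlier worst-case bounds on threshold anomalies.

In exact caching, Bélády, Nelson and Shedler [4] showed that a larger FIFO cache can miss more often. Fornai and Iványi [6] proved that the ratio is unbounded. LRU has no such anomaly [5]. The product-form steady state of FIFO and random eviction is due to King [14] and Gelenbe [15], and its extension in Section 5.3 is immediate. The new step there is the inequality between different thresholds. The behavior of the controller in Section 5.4 resembles the bistability of loss networks [17].

## 3 System Model

### 3.1 Cache Operation

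In each slot $t$, a prompt with embedding $\mathbf p_t$ is drawn independently from a distribution $\mu$ on a separable metric space with distance $\rho$. The cache $\mathcal C_t$ holds at most $K$ points of the support of $\mu$. Let $f(\mathbf p,\mathcal C)$ be the distance from $\mathbf p$ to its nearest entry in $\mathcal C$, with $f(\mathbf p,\emptyset)=\infty$.

At threshold $\theta$, the request is a *hit* if $f(\mathbf p_t,\mathcal C_t)\le\theta$. It is then served by the nearest entry, with ties broken by a fixed order. Otherwise it is a *miss*, written $\mathbb 1_t=1$. The LLM is queried, $\mathbf p_t$ is inserted, and one entry is evicted if the cache was full.

Each request *touches* exactly one entry, namely the one that serves it or the one it inserts. LRU evicts the entry touched least recently. FIFO evicts the entry inserted earliest, and random eviction removes a uniformly chosen old entry. We repeatedly use the following property of LRU.

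**(LRU)** An entry is evicted exactly when $K$ distinct other entries have been touched since its last touch. These $K$ entries then form the cache.

Two points are *adjacent* if their distance is at most the threshold. A set is *separated* if no two of its points are adjacent. At a fixed threshold, the cache is a Markov chain on ordered separated sets.

**Assumption 1.** At each threshold under consideration, this chain has a unique stationary distribution.

We write $h(\theta)$ for the stationary hit probability. All our examples have finite support and satisfy Assumption 1. For them, $h(\theta)$ is also the long-run hit rate from any initial cache.

### 3.2 Budget Control

Suppose that every query costs one unit, that this cost is known, and that the budget per slot is $\overline g$. Algorithm 1 of [1], with control parameter $V>0$, then starts from $\mathcal C_1=\emptyset$ and $Q_1=0$ and uses

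$$\theta_t=Q_t/V,\qquad Q_{t+1}=\max\{0,\;Q_t+\mathbb 1_t-\overline g\}.\tag{1}$$

Its objective is the *mean distance*

$$\frac1T\sum_{t=1}^T\mathbb E\left[(1-\mathbb 1_t)\,f(\mathbf p_t,\mathcal C_t)\right].\tag{2}$$

Long-run lower and upper bounds refer to the limit inferior and limit superior as $T\to\infty$.

### 3.3 Problem Formulation

We seek the largest possible value of $h(\theta)/h(\theta')$ for $\theta<\theta'$. We also compare (2) under the controller (1) with its value under a fixed threshold that meets the same budget.

## 4 New Construction

### 4.1 Main Concepts

Almost all requests go to many mutually distant *leaves*. One *hub* $a$ is adjacent to all of them. The hit rate is therefore high exactly when $a$ is usually cached.

The difficulty is that $a$ can enter only when no leaf is cached. A run of requests for unrelated *fillers* can clear out the leaves, but the same run can later clear out $a$. A second hub $b$, adjacent to all fillers, protects $a$, because filler requests then touch only one entry. However, $b$ needs a way to enter that is more likely than its way out.

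Two groups of rare points provide this. The *guards* clear out the fillers so that a *stone* can enter. That stone absorbs filler requests while the other stones arrive, possibly far apart in time, and then $b$ can enter. Fillers are closer to $b$ than to any stone. Once $b$ is cached, they keep touching it, and it can be displaced only by several very rare requests in quick succession.

A slightly larger threshold makes all these auxiliary points adjacent to each other, which destroys the mechanism.

### 4.2 Key Steps

#### 4.2.1 Points and Probabilities

Fix $r\in\{0,2\}$ such that $k:=K-1-r\ge3$, and fix $n\ge K$. Table 1 lists the points, where $y>0$ is a small parameter. The *residents* are needed only in Section 5.4.

**TABLE 1.** The instance.

| Points | Number | Probability of each | Adjacent at threshold 1 to |
|---|---|---|---|
| Leaves $L$ | $n$ | common | $a$ |
| Hub $a$ | $1$ | common | $L$ |
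| Fillers $W$ | $K$ | common | $b$ and $S$ |
| Residents $U$ | $r$ | common | none |
| Hub $b$ | $1$ | $y$ | $W$ and $Y$ |
| Guards $Y$ | $k$ | $y$ | $b$ |
| Stones $S=\{s_1,\dots,s_k\}$ | $k$ | $y^2$ | $W$ |
| Outliers $Z$ | $3K$ | $y^2$ | none |

The points in the last four rows are *rare*. The *common* points share the remaining probability in proportion to a fixed distribution $\mu_0$, which is positive on each of them and equal on all leaves.

#### 4.2.2 Euclidean Placement

Call $\{a,b\}\cup W\cup U\cup Y\cup S$ the *core*. For a small $\gamma\in(0,0.05]$, prescribe these distances:

- $1-\gamma$ from $b$ to each filler and each guard;
- $1-\gamma/(i+1)$ from $s_i$ to each filler;
- $1+\gamma$ for every other pair of core points.

At $\gamma=0$, this is a regular simplex, whose Gram matrix relative to $a$ is positive definite. For all small $\gamma$, the core therefore embeds in $\mathbb R^{3K-1-r}$ with $a$ at the origin. Choose the outliers among the points $\pm6\mathbf e_j$ of this space.

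The leaves are unit vectors in an orthogonal subspace, with minimum pairwise distance $\lambda>1+\gamma$. Each leaf is at distance $\sqrt{1+(1+\gamma)^2}>\sqrt2$ from every core point other than $a$.

The instance has diameter at most $12$. Each outlier is more than $4$ away from every other point. At any threshold below $4$, a fixed run of $K$ distinct outliers thus takes every LRU cache to the same state, so Assumption 1 holds.

## 5 Performance Analysis

### 5.1 Unbounded Anomaly under LRU

We first show that both hubs are almost always cached at threshold $1$.

**Lemma 1.** *Fix $K,r,n$ and $\mu_0$. Under LRU at threshold $1$, the stationary probability that both $a$ and $b$ are cached is $1-\mathcal O(y^{k-2})$, and $h(1)\to1$ as $y\to0$. Neither quantity depends on $\gamma$.*

*Proof.* See Appendix A. □

For larger thresholds, let $X_\theta$ be the set of core points adjacent to a leaf. Note that $X_\theta=\{a\}$ when $1\le\theta\le\sqrt2$.

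**Lemma 2.** *Under LRU with $1+\gamma\le\theta<\lambda$,*

$$1-h(\theta)\ge\mu(L)\left(1-\frac Kn\right)\left(1-K(3K)^K\mu(X_\theta)\right).\tag{3}$$

*Proof.* A point $x\in X_\theta$ is adjacent to the whole core. It is equidistant from the leaves, so it is adjacent to all of them too. It can thus be inserted only when the cache contains nothing but outliers. By (LRU), the preceding $K$ requests must then have been outliers. So the insertion rate of $x$ is at most $\mu(x)(3Ky^2)^K$.

If $x$ is cached, a fixed run of $K$ distinct outliers evicts it within $K$ slots. Its eviction rate is therefore at least $\Pr[x\in\mathcal C_t]\,y^{2K}/K$. The two rates are equal in steady state, which gives

$$\Pr[x\in\mathcal C_t]\le K(3K)^K\mu(x).$$

When no point of $X_\theta$ is cached, each of the at least $n-K$ uncached leaves causes a miss if requested. □

**Theorem 1.** *For every $K\ge4$ and $\varepsilon\in(0,0.4)$, there is a finitely supported distribution in Euclidean space such that, under LRU,*

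$$h(1)\ge1-\varepsilon\qquad\text{and}\qquad h(\theta)\le\varepsilon\quad\text{for all }\theta\in[1+\varepsilon,\sqrt2].$$

*Proof.* Take $r=0$ and $\gamma\le\varepsilon$. Let the leaves form a regular simplex, so that $\lambda=\sqrt{2n/(n-1)}>\sqrt2$. Choose $n$ large and $\mu_0(L)$ close to one, so that the right side of (3) exceeds $1-\varepsilon$ for all small $y$. Then choose $y$ by Lemma 1. □

### 5.2 Matching Upper Bound for LRU

For $\theta\le\theta'$, let $N$ be the largest number of support points that lie within distance $\theta$ of a common support point and are pairwise more than $\theta'$ apart.

**Theorem 2.** *Under LRU and Assumption 1, for every $\mu$ and $K$ with $N<\infty$,*

$$h(\theta)\le32\,N\,h(\theta').\tag{4}$$

*Proof.* See Appendix B. □

For $c>1$, let $R_d(c)$ be the supremum of $h(\theta)/h(c\theta)$ under LRU. The supremum is over all $K$, all $\theta>0$, and all finitely supported distributions in $\mathbb R^d$ that satisfy Assumption 1. Let $R(c):=\sup_dR_d(c)$.

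**Corollary 1.** *The following hold.*

1) *If $1<c\le\sqrt2$, then $R(c)=\infty$.*
2) *If $c>\sqrt2$, then $N_c/4\le R(c)\le32N_c$, where $N_c$ is the largest integer less than $c^2/(c^2-2)$.*
3) *For fixed $c\in(1,\sqrt2)$, $R_d(c)=2^{\Theta(d)}$ as $d\to\infty$.*

*Proof.* Take $K=4$ and $r=0$, so the core spans $11$ dimensions. Use as leaves any $n\ge4$ unit vectors in $\mathbb R^{d-11}$ that are pairwise more than $c$ apart, and take $\gamma\le c-1$. With $\mu_0(L)$ close to one and then $y$ small, Lemmas 1 and 2 give $h(1)=1-o(1)$ and $h(c)\le4/n+o(1)$. Hence

$$R_d(c)\ge n/4.\tag{5}$$

This instance has $N=n$, so (4) is tight up to an absolute constant.

A regular simplex has $\lambda>c$ exactly when $(n-1)c^2<2n$. This proves part 1 and the lower bound in part 2, which is trivial if $N_c\le4$.

Conversely, $N$ points in a unit ball satisfy $\sum_{i\ne j}\|\mathbf x_i-\mathbf x_j\|^2\le2N^2$. If they are pairwise more than $c$ apart, then $(N-1)c^2<2N$, which is the simplex bound of Rankin [18]. Theorem 2 now completes part 2.

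For part 3, a greedy choice gives $n=2^{\Omega(d)}$ in (5), because a cap of chordal radius $c<\sqrt2$ has exponentially small measure. Comparing volumes gives $N\le3^d$ in (4). □

### 5.3 Bounded Anomaly under FIFO and Random Eviction

**Theorem 3.** *Under FIFO or random eviction and Assumption 1, for every $\mu$, $K$ and $\theta\le\theta'$,*

$$h(\theta')\ge h(\theta)/2.\tag{6}$$

*The constant $2$ cannot be replaced by one smaller than $1+1/e$, even in Euclidean space.*

*Proof.* Let $P_j(\theta)$ be the probability that $j$ independent requests are pairwise more than $\theta$ apart. If $P_{K+1}(\theta')=0$, then only finitely many misses occur at threshold $\theta'$, and $h(\theta')=1$. Assume from now on that $P_{K+1}(\theta')>0$.

Let $(\mathbf x_1,\dots,\mathbf x_K)$ have law $\mu^K$ conditioned on being separated. Given that a new request misses this cache, the resulting $K+1$ points are exchangeable. So, given a miss, the cache has the same law before and after the update. (For random eviction, we regard the cache as an unordered set.) A hit changes nothing. This law is therefore stationary, and at either threshold

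$$1-h=P_{K+1}/P_K.\tag{7}$$

Work at threshold $\theta$. Let $u_j$ be the $\mu$-measure of the points adjacent to none of $\mathbf x_1,\dots,\mathbf x_j$, with $u_0=1$. Integrating the variables in reverse order gives

$$\mathbb E\Big[\prod_{j=0}^{K-1}u_j^{-1}\Big]\le1/P_K(\theta).$$

Two applications of Jensen's inequality yield $P_K(\theta)\le\prod_{j=0}^{K-1}\mathbb E[u_j]$.

Given that a fixed point is adjacent to some entry, exchangeability shows that it is adjacent to one of the first $j$ entries with probability at least $j/K$. Hence $\mathbb E[u_j]\le1-jh(\theta)/K$. Using (7) and the inequality of arithmetic and geometric means,

$$P_{K+1}(\theta)\le\prod_{j=0}^K\left(1-\frac{j\,h(\theta)}K\right)\le\left(1-\frac{h(\theta)}2\right)^{K+1}.\tag{8}$$

We next use the Loomis–Whitney inequality for product measures [16]. It states that the $K$-th power of the $\mu^{K+1}$-measure of a set is at most the product of the $\mu^K$-measures of its $K+1$ coordinate projections. For the set of separated tuples, it gives $P_{K+1}^K\le P_K^{K+1}$. Therefore

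$$1-h(\theta')=\frac{P_{K+1}(\theta')}{P_K(\theta')}\le P_{K+1}(\theta')^{\frac1{K+1}}\le P_{K+1}(\theta)^{\frac1{K+1}}\le1-\frac{h(\theta)}2.$$

For the last claim, take $K\ge2$ equally likely hubs at pairwise distance $1+\gamma$, with total mass $e/(e+1)$. Add $n$ equally likely leaves at pairwise distance $1+2\gamma$, each at distance $1$ from every hub. These distances are Euclidean for small $\gamma$. Add $3K$ distant outliers of vanishing mass. They ensure Assumption 1, since $K$ fresh outliers followed by $K$ fixed ones can lead from any state to a fixed state.

As $n\to\infty$, (7) gives

$$h(1+\gamma)\to\frac e{e+1},\qquad 1-h(1)\to\frac1{(e+1)(1+e^KK!/K^K)}.$$

The last expression tends to zero as $K\to\infty$. □

*Remark.* By (7), the FIFO hit rate is at most $1-P_{K+1}$. On the instance of Theorem 1, with $n$ large and $\mu(L)$ close to one, it is close to zero already at threshold $1$. The LRU anomaly is thus the loss of a very large advantage over FIFO.

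### 5.4 Failure of Drift-Plus-Penalty Control

We now return to the controller (1).

**Theorem 4.** *For every $K\ge6$ and $\varepsilon\in(0,1/4)$, there are a finitely supported Euclidean distribution of diameter at most $12$, a budget $\overline g>0$ and a constant $V_0$ with the following long-run properties under unit query costs.*

1) *LRU with the fixed threshold $1$ has mean distance at most $\varepsilon$ and query rate at most $\varepsilon\overline g$.*
2) *For every $V\ge V_0$, the controller (1) with LRU has mean distance at least $1/2-\varepsilon$ and query rate at least $(1-\varepsilon)\overline g$.*
3) *For every $V\ge V_0$, the controller (1) has mean distance at most $\varepsilon$ if it keeps the first $K$ queried prompts and never evicts.*

*Proof.* See Appendix C. □

The instance adds two very popular residents to the construction. At threshold $1$, both are served exactly. The queue eventually fluctuates across the narrow interval $[1,1+\gamma)$ of good thresholds. Beyond it, the query rate exceeds the budget, so the controller raises the threshold further. One resident is then answered with the response of the other.

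### 5.5 Further Discussion

Theorem 4 is consistent with the theorems of [1]. The budget is met, and the optimality bound there assumes uniform embeddings and no eviction. What it rules out is a distribution-free extension. With LRU, no multiplicative guarantee relative to the best fixed threshold is possible, and neither is an additive gap that vanishes as $V\to\infty$. Parts 2 and 3 also show that the eviction policy can change the mean distance by an arbitrarily large factor.

These are worst-case, long-run results. The examples use rare prompts and have long transients, and Theorem 4 takes $T\to\infty$ for each fixed $V$. We do not claim that the effect occurs on the datasets of [1]. Theorem 3 bounds hit rates only. Its own example shows that the FIFO miss rate can still grow by an unbounded factor.

For $K=1$, all three policies coincide, and (7) shows that there is no anomaly. We do not settle LRU for $K\in\{2,3\}$, or the exact constant in Theorem 3.

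## 6 Conclusion

When a similarity cache evicts, a larger threshold need not mean fewer LLM queries. For i.i.d. prompts in steady state, the worst loss of hit rate under LRU is a local packing number, up to absolute constants. In Euclidean space, it is unbounded for threshold factors up to $\sqrt2$ and bounded beyond. Under FIFO and random eviction, it is at most a factor of two. Long-run guarantees for queue-driven thresholds with LRU therefore need assumptions on the prompt distribution.

## References

[1] S. Wang, J. B. Perazzone, C. Liu, and K. Chan, "Resource-constrained LLM inference in edge computing systems with provable guarantees," arXiv:2612.23325, 2026.

[2] F. Bang, "GPTCache: An open-source semantic cache for LLM applications enabling faster answers and cost savings," in *Proc. NLP-OSS*, 2023, pp. 212–218.

[3] S. Pandey, A. Broder, F. Chierichetti, V. Josifovski, R. Kumar, and S. Vassilvitskii, "Nearest-neighbor caching for content-match applications," in *Proc. WWW*, 2009, pp. 441–450.

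[4] L. A. Bélády, R. A. Nelson, and G. S. Shedler, "An anomaly in space-time characteristics of certain programs running in a paging machine," *Communications of the ACM*, vol. 12, no. 6, 1969.

[5] R. L. Mattson, J. Gecsei, D. R. Slutz, and I. L. Traiger, "Evaluation techniques for storage hierarchies," *IBM Systems Journal*, vol. 9, no. 2, 1970.

[6] P. Fornai and A. Iványi, "FIFO anomaly is unbounded," *Acta Universitatis Sapientiae, Informatica*, vol. 2, no. 1, 2010.

[7] F. Chierichetti, R. Kumar, and S. Vassilvitskii, "Similarity caching," in *Proc. ACM PODS*, 2009, pp. 127–136.

[8] G. Neglia, M. Garetto, and E. Leonardi, "Similarity caching: Theory and algorithms," *IEEE/ACM Transactions on Networking*, vol. 30, no. 2, pp. 475–486, 2022.

[9] Y. Ben Mazziane, S. Alouf, G. Neglia, and D. S. Menasche, "Performance model for similarity caching," arXiv:2309.12149, 2023.

[10] X. Liu *et al.*, "Semantic caching for low-cost LLM serving: From offline learning to online adaptation," arXiv:2508.07675, 2025.

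[11] B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong, "Continuous semantic caching for low-cost LLM serving," arXiv:2604.20021, 2026.

[12] D. D. Biton and R. Friedman, "From exact hits to close enough: Semantic caching for LLM embeddings," arXiv:2603.03301, 2026.

[13] Y. Kulkarni, S. Harkare, and A. Y. Suresh Babu, "Which eviction policy should an LLM cache use? A systematic study across workloads, capacities, and encoders," arXiv:2608.20280, 2026.

[14] W. F. King, "Analysis of demand paging algorithms," in *Proc. IFIP Congress*, 1971.

[15] E. Gelenbe, "A unified approach to the evaluation of a class of replacement algorithms," *IEEE Transactions on Computers*, vol. C-22, no. 6, 1973.

[16] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Annals of Probability*, vol. 20, no. 4, 1992.

[17] R. J. Gibbens, P. J. Hunt, and F. P. Kelly, "Bistability in communication networks," in *Disorder in Physical Systems*. Oxford University Press, 1990.

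[18] R. A. Rankin, "The closest packing of spherical caps in $n$ dimensions," *Proc. Glasgow Mathematical Association*, vol. 2, pp. 139–144, 1955.

## Appendix A: Proof of Lemma 1

Consider the two-sided stationary process at threshold $1$. Its cache is always full and separated. Adjacency and the order of preference among adjacent entries do not depend on $\gamma$, so neither does the chain. Implied constants below may depend on $K,r,n,\mu_0$, but not on $y$.

Call the points of $S\cup\{b\}$ *covers*. Divide the states into three classes:

- $\mathcal H$: both $a$ and $b$ are cached;
- $\mathcal B$: $a$ and some stone are cached, but $b$ is not;
- $\mathcal A$: all other states.

Write $\pi$ for the stationary distribution. In $\mathcal B\cup\mathcal H$, no leaf or filler is cached. A leaf request touches $a$. A filler request touches the first cached cover in the order $b,s_1,\dots,s_k$.

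We compare probabilities by counting. If a shift-invariant rule maps the slots where one event occurs injectively to slots where a second event occurs, then stationarity shows that the first event is no more probable than the second. Every visit to $\mathcal H$ or to $\mathcal B\cup\mathcal H$ ends almost surely, because a run of outliers ends it.

The *window* of an eviction is the interval of slots after the last touch of the evicted entry, up to and including the eviction.

**Step 1: Leaving $\mathcal H$.** Call slot $t$ a *burst* if some interval ending at $t$ contains at least $k$ requests from $S\cup Z$, and contains either no request for $a$ or no filler request. Reading the requests backwards from $t$ gives

$$\Pr[\text{burst}]\le\left(\frac{\mu(S\cup Z)}{\mu(a)}\right)^k+\left(\frac{\mu(S\cup Z)}{\mu(W)}\right)^k=\mathcal O(y^{2k}).\tag{9}$$

We claim that each of the following can occur only at a burst:

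(i) $b$ is evicted from a state in $\mathcal H$;

(ii) $a$ is evicted, and the state is in $\mathcal H$ throughout the window.

In both cases, the old cache together with the new entry is separated and contains $a$ and $b$. It thus contains no leaf, filler or guard. The new cache consists of one hub, at most $r$ residents, and at least $K-1-r=k$ points of $S\cup Z$. By (LRU), all of these were touched in the window.

Since $b$ was cached throughout the window, no filler request touched a stone. Each of these $k$ points was therefore itself requested. The window contains no filler request in case (i), and no request for $a$ in case (ii). This proves the claim.

**Step 2: Bounding $\pi(\mathcal B)$.** Let $E_t$ be the event that $\mathcal C_t\in\mathcal B$ and that the requests from slot $t$ onwards follow this pattern.

1. The first requests are $a$, a fixed filler, and the $r$ residents. The filler touches some stone $\sigma$.
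2. The next request is the first stone of $S\setminus\{\sigma\}$.
3. The next $k-2$ rare requests are the remaining stones of $S\setminus\{\sigma\}$, in order. Any common requests may come in between.
4. The next rare request is $b$, and it is immediately preceded and followed by $a$.

The total probability of the rare points is $\Theta(y)$. The four items therefore have conditional probabilities $\Theta(1)$, $y^2$, $\Theta(y^{k-2})$ and $\Theta(1)$. Hence $\Pr[E_t]=\Omega(y^k)\,\pi(\mathcal B)$.

On $E_t$, all entries touched before the request for $b$ belong to $\{a\}\cup U\cup S$. This set has exactly $K$ elements, so none of them is evicted after being touched. All of them are touched, so they form the cache when $b$ is requested. That request misses. It does not evict $a$, which was just touched. The chain thus enters $\mathcal H$, and $a$ is touched again in the next slot.

This visit to $\mathcal H$ must end by (i) or (ii), hence at a burst. Different values of $t$ give different visits, since $t$ is recovered by counting rare requests backwards from the request for $b$. By (9), $\Omega(y^k)\,\pi(\mathcal B)\le\mathcal O(y^{2k})$, so

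$$\pi(\mathcal B)=\mathcal O(y^k).\tag{10}$$

**Step 3: Bounding $\pi(\mathcal A)$.** From a state in $\mathcal A$, consider the consecutive requests

$$K\text{ distinct leaves},\ \text{ all of }W,\ \ a,\ \text{ all of }U,\ \text{ all of }Y,\ \ a,\ \ s_1,\ \ a.\tag{11}$$

This sequence has probability $\Omega(y^{k+2})$.

If $a$ was not cached, the leaves replace the whole cache. If it was cached, then no cover was, by the definition of $\mathcal A$. In both cases, no cover is cached after the leaves. The cache then becomes $W$, and later $\{a\}\cup U\cup Y$. So $s_1$ misses and starts a visit to $\mathcal B\cup\mathcal H$, in whose first slot $a$ is touched. Different occurrences of (11) start different visits.

Such a visit ends when either $a$ or the last cached cover is evicted. The window of this eviction lies within the visit. Let $s$ be its first slot.

Suppose that $\mathcal C_s\in\mathcal H$. Either $b$ is evicted during the window, or it stays throughout and $a$ is evicted. By Step 1, the window contains a burst.

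Suppose instead that $\mathcal C_s\in\mathcal B$. We claim that the window contains at least $k$ rare requests, and either no request for $a$ or no filler request. There are two cases.

- *The last cover is evicted.* The new cache contains no cover, so no cover was touched in the window, and no filler was requested. Common requests touched only $a$ and residents. At least $k$ of the $K$ touched entries were therefore touched by rare requests.
- *The hub $a$ is evicted.* Then $a$ was not requested, and at least $K-r=k+1$ non-resident entries were touched. If such an entry was touched by no rare request, it is a cover that was cached throughout the window and was touched by a filler. There is at most one such cover, because of any two, the less preferred one would never be touched. At least $k$ entries were thus touched by rare requests.

The requests from slot $s$ onwards are independent of $\mathcal C_s$. So the probability that $\mathcal C_s\in\mathcal B$ and an interval as in the claim starts at $s$ is $\mathcal O(y^k)\,\pi(\mathcal B)$.

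The windows of different visits are disjoint. Counting gives

$$\Omega(y^{k+2})\,\pi(\mathcal A)\le\mathcal O(y^{2k})+\mathcal O(y^k)\,\pi(\mathcal B)=\mathcal O(y^{2k}).$$

Together with (10), this shows that $\pi(\mathcal H)=1-\mathcal O(y^{k-2})$.

**Step 4: The hit rate.** Fix an integer $\ell$. Since $k\ge3$, a block of $\ell$ slots has only common requests and only states in $\mathcal H$ with probability $1-\mathcal O(\ell y)$. In such a block, only residents can miss. Each misses at most once, because at most $r+2<K$ entries are touched. Hence $1-h(1)\le r/\ell+\mathcal O(\ell y)$. Letting $y\to0$ and then $\ell\to\infty$ completes the proof. □

## Appendix B: Proof of Theorem 2

Write $h=h(\theta)$ and $h'=h(\theta')$. On $m$ independent requests, form the graph that joins two requests when their distance is at most $\theta'$. Let $\nu_m$ be the expected size of a maximum matching. The requests left unmatched are pairwise more than $\theta'$ apart. Thus at most $N$ of them lie within distance $\theta$ of any given support point.

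**Step 1: The larger threshold.** By (LRU), an inserted entry is available to the next $K$ requests. Among $K+1$ consecutive requests at threshold $\theta'$, every edge therefore contains a hit. It follows that $\nu_{K+1}\le(K+1)h'$.

A random subset of $K+1$ out of $m$ requests retains a given edge with probability $\frac{(K+1)K}{m(m-1)}$. Hence

$$\nu_m\le\frac{m(m-1)}K\,h'\qquad\text{for all }m\ge K+1.\tag{12}$$

**Step 2: Young entries.** Now consider the stationary cache at threshold $\theta$. Call an entry *young* if it was inserted in the preceding $2K$ slots, and *old* otherwise.

If a young entry serves the current request, that request is within distance $\theta$ of one of the preceding $2K$ requests. Take a maximum matching on these $2K+1$ requests. Any request with another request within distance $\theta$ is either matched or within distance $\theta$ of a matched request. There are thus at most $2(N+1)$ such requests per matching edge.

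By exchangeability and (12), a young entry serves the current request with probability at most

$$\frac{2(N+1)\,\nu_{2K+1}}{2K+1}\le4(N+1)h'\le8Nh'.\tag{13}$$

**Step 3: Old entries.** Let $J$ be the number of old entries. We claim that $J$ is at most the number of hits in the preceding $2K$ slots. This is clear if every old entry was touched in those slots. If some old entry was not, then fewer than $K$ of those slots were misses, so there were more than $K\ge J$ hits. Hence $\mathbb E[J]\le2Kh$.

Let $M$ be the $\mu$-measure of the points within distance $\theta$ of an old entry. Given the old entries, draw $m$ fresh requests. At most $NJ$ of those that fall in this set are unmatched in a maximum matching. So $mM\le2\nu_m+NJ$. Taking $m=4KN$ and using (12),

$$\mathbb E[M]\le\frac{2m}K\,h'+\frac{2KN}m\,h=8Nh'+\frac h2.\tag{14}$$

Adding (13) and (14) gives $h\le16Nh'+h/2$, which is (4). □

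## Appendix C: Proof of Theorem 4

**The instance.** Use the construction with $r=2$ and $n=10K$, with the leaves forming a regular simplex. Choose $\delta>0$ with $\delta\le\varepsilon/100$ and $K(3K)^K\delta\le0.1$. Give each resident $\mu_0$-mass $(1-\delta)/2$, and set

$$\mu_0(L)=\delta/2,\qquad\mu_0(a)=\mu_0(W)=\delta/4,\qquad\overline g=\delta/4.$$

Choose $y$ so that the rare points have total mass less than $\delta/8$ and, by Lemma 1, $1-h(1)\le\varepsilon\overline g$. The non-residents then have total mass at most $2\delta$. The parameter $\gamma$ is fixed below.

**Parts 1 and 3.** At threshold $1$, a resident is served only by itself, and every hit has distance at most $1$. The mean distance is thus at most $2\delta$. This proves part 1.

For part 3, let $V>2K$. Until $K$ queries have been made, the threshold is below $1/2$, so only exact repeats hit. With probability at least $1-6\delta$, both residents are requested before any other point, and both stay cached forever. The mean distance is therefore at most $12(2\delta+6\delta)\le\varepsilon$.

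**Part 2.** All thresholds in $I:=[1+\gamma,\sqrt2]$ give the same transition rule, and this rule does not depend on $\gamma$. Regard it as a finite Markov chain on all ordered caches, separated or not. Because of the outlier run, it has a single recurrent class. By Lemma 2, its stationary miss rate is at least $0.81\,\mu(L)>\overline g$.

Let $M_j$ count the misses of this chain in its first $j$ slots. There are constants $C,\kappa>0$, independent of $\gamma$, $V$ and the initial cache, such that for all $x\ge0$,

$$\Pr\left[M_j-\overline gj\le\kappa j-x\text{ for some }j\ge0\right]\le Ce^{-\kappa x}.\tag{15}$$

Indeed, solving the Poisson equation of the chain writes $M_j$ as $j$ times the stationary miss rate, plus a martingale with bounded increments, plus a bounded term. Azuma's inequality and a sum over $j$ give (15).

Fix $\gamma$ small enough for the Euclidean placement and such that $y^{6\gamma}\ge e^{-\kappa/40}$. Below, $o(1)$ refers to $V\to\infty$ and is uniform over the stated values of $t$.

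*Step 1: The queue climbs.* From any state, consider the following three stages, stopping early if the queue reaches $1.2V$.

- While $Q_t<V$, a leaf hits only if it is itself cached. Each slot then misses with conditional probability at least $0.9\,\mu(L)\ge1.5\,\overline g$. By optional stopping and Markov's inequality, the queue reaches $V$ within $4(V+1)/\overline g$ slots with probability at least $1/2$.
- Some outlier is always uncached, so each slot misses with conditional probability at least $y^2$. With probability at least $y^{2\lceil3\gamma V\rceil}$, the next $\lceil3\gamma V\rceil$ slots all miss. The queue is then at least $(1+2\gamma)V$.
- Apply (15) with $x=\gamma V$. With probability $1-o(1)$, the threshold stays in $I$ until the queue reaches $1.2V$, and this takes at most $V/\kappa$ slots.

For large $V$, the queue thus reaches $1.2V$ within $\mathcal O(V)$ slots with probability at least $\frac14y^2e^{-\kappa V/40}$.

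*Step 2: The queue rarely falls.* Suppose that the queue passes from at least $1.2V$ to below $1.1V$. Starting from the last slot in which it is at least $1.2V$, it decreases by more than $V/10$ while the threshold lies in $I$. By (15), such a fall starts in a given slot with probability at most $Ce^{-\kappa V/10}$.

Let $\Lambda=\lceil e^{\kappa V/20}\rceil$ and $t>\Lambda$. Repeating Step 1 shows that the queue reaches $1.2V$ during the preceding $\Lambda$ slots with probability $1-o(1)$. A fall starts in those slots with probability at most $\Lambda Ce^{-\kappa V/10}=o(1)$. Hence

$$\Pr[Q_t<1.1V]=o(1)\qquad\text{for all }t>\Lambda.\tag{16}$$

*Step 3: The queue is rarely very large.* When $Q_t\ge3V$, all non-outliers are adjacent to each other. A non-outlier then misses only if no non-outlier is cached. In an interval with $Q_t\ge3V$ throughout, two such misses must have an outlier request between them. The number of misses in the interval is therefore at most one plus twice the number of outlier requests.

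If $Q_t>3.5V$, then some interval ending at slot $t-1$ satisfies

$$2\cdot(\text{number of outlier requests})+1-\overline g\cdot(\text{length})\ge V/2-1.$$

Since $2\mu(Z)<\overline g$, the left side, read backwards in time, is a random walk with negative drift. Its supremum is almost surely finite, so

$$\Pr[Q_t>3.5V]=o(1)\qquad\text{for all }t.\tag{17}$$

*Step 4: The resulting distance.* Let $t>\Lambda+\sqrt V$. The queue changes by at most one per slot. By (16) and (17), with probability $1-o(1)$ the threshold lies in $[1+\gamma,4)$ throughout the preceding $\lfloor\sqrt V\rfloor$ slots. With probability $1-o(1)$, these slots also contain a run of $K$ distinct outliers, which removes both residents.

The two residents are adjacent at these thresholds, so after the run they cannot both be cached. Thus, with probability $1-o(1)$, at least one resident is absent from $\mathcal C_t$.

That resident is requested with probability at least $1/2-\delta$. The request is either sent to the LLM or served at distance at least $1$. The queue never exceeds $12V+1$, so the long-run query rate is at most $\overline g$. The long-run mean distance is therefore at least

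$$\tfrac12-\delta-\overline g-o(1),$$

which is at least $1/2-\varepsilon$ for large $V$.

Finally, (1) gives $Q_{t+1}-Q_t\le\mathbb 1_t-\overline g\,\mathbb 1\{Q_t\ge1\}$. Summing over $t$ and using (16) shows that the long-run query rate is at least $(1-o(1))\,\overline g$. This proves part 2. □
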